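# Sharp Conditional Limits on Approximating Semi-Symmetric Tensor PCA at High Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-symmetric tensor PCA (SS-TPCA) summarizes a series of networks on $p$ vertices by a rank-$r$ principal network and a loading vector. We ask what fraction of the optimal explained sum of squares a polynomial-time algorithm can guarantee on every input. When the eigenvalues of the principal network are free, applying ordinary PCA to the vectorized networks and truncating the result guarantees the fraction $r/p$. We prove that no polynomial-time algorithm guarantees $(1+\varepsilon)r/p$, for any fixed $\varepsilon>0$. This holds whenever $\log(p/r)=o(\sqrt{\log p})$, provided that 3-SAT with $n$ clauses cannot be solved in time $2^{O(n^{3/4})}$.

When the principal network must be a multiple of a projection and $r/p\to0$, we give a semidefinite algorithm guaranteeing $(1-o(1))r/p$, and we rule out $(2+\varepsilon)r/p$ under the same two conditions. In that regime, the best accuracy of any tractable bound on the rank-$r$ operator norm is thus determined up to a factor $\sqrt2$. The lower bounds rest on an explicit linear isometry that sends rank-one matrices to low-rank networks, and matrices of small operator norm to networks with a nearly flat spectrum.

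## 1 Introduction

Classical PCA owes much of its usefulness to the fact that the best low-rank summary of a data matrix can be computed. Weylandt and Michailidis (2022) extend PCA to a series of networks on a common vertex set. They stack the adjacency matrices into a $p\times p\times T$ tensor and approximate it by the product of a rank-$r$ *principal network* and a loading vector.

Because exact tensor fitting is NP-hard, they define their estimator as the output of an alternating algorithm. They prove that it is consistent when the data contain a strong planted factor and the algorithm starts near that factor. Their analysis measures noise by a *rank-$r$ operator norm*, which they replace by a tractable upper bound.

NP-hardness leaves a great deal of room for improving these results. It does not exclude an algorithm that always explains nearly as much as the best factor, or a tractable bound that is always close to the norm. Nor does it say whether exploiting the tensor structure yields a better general guarantee than vectorizing the networks. We answer these questions for high ranks, under a hypothesis on the running time of 3-SAT. Our lower bounds concern arbitrary inputs. They do not contradict the statistical advantages of SS-TPCA under a spiked model with independent noise.

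### 1.1 Selected Background and Related Work

An SS-TPCA factor is a symmetric version of the rank-$(L,L,1)$ block term of De Lathauwer (2008). Its approximability has mainly been studied at the two extreme ranks.

At $r=1$ the problem is that of computing the spectral norm of a third-order tensor, which is NP-hard (Hillar and Lim, 2013). A fraction of order $\log p/p$ of the optimum can be guaranteed (So, 2011). Harrow and Montanaro (2013), building on Aaronson et al. (2009), gave subexponential reductions from 3-SAT to constant-factor approximation. Barak et al. (2012) reached factors $\exp((\log p)^{1/2-\varepsilon})$ for the related $2\to4$ norm. Tang et al. (2026) obtain polynomial lower bounds from a low-degree conjecture. None of these results matches the known algorithms.

At $r=p$, if the principal network may have eigenvalues of either sign but equal magnitude, the problem is the little noncommutative Grothendieck problem. Naor et al. (2014) gave constant-factor rounding algorithms, and Briët et al. (2017) proved tight NP-hardness for complex matrices. We borrow truncation and limited independence from the first paper, and the use of anticommuting matrices in a hardness reduction from the second.

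Diagonal slices lead to sparse PCA, whose worst-case approximability is studied by Chan et al. (2016). Bhattiprolu (2026) studies the related problem of subspace distortion. We know of no earlier result that determines the approximability of SS-TPCA, even up to a constant, for any sequence of ranks with $p/r\to\infty$.

### 1.2 Notation

Let $\mathbb S^p$ be the space of real symmetric $p\times p$ matrices. A semi-symmetric tensor $\mathcal X$ has slices $X_1,\dots,X_T\in\mathbb S^p$. We write
$$\mathcal X(u)=\sum_t u_tX_t,\qquad \mathcal X^*(W)=(\langle X_t,W\rangle)_{t\le T}.$$
The tensor $W\circ u$ has slices $u_tW$. The letter $V$ always denotes a $p\times r$ matrix with orthonormal columns. The rank-$r$ operator norm is
$$\|\mathcal X\|_{r\text{-op}}=\max_{\|u\|=1}|\mathcal X(u)|_r,\qquad\text{where}\quad |A|_r=\max_V|\operatorname{tr}(V^\top AV)|.$$

For matrices, $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_q$ are the Frobenius, operator and Schatten-$q$ norms. The normalized trace $\tau(A)$ is the average eigenvalue of $A$. Functions such as $|A|$ and the positive part $A_+$ act on eigenvalues.

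Algorithms are deterministic and take rational inputs. We describe eigendecompositions and semidefinite programs as exact. Solving them numerically costs an arbitrarily small relative loss in our positive results.

### 1.3 Our Contributions

We make three contributions.

1. Under Hypothesis H below, and for $\log(p/r)=o(\sqrt{\log p})$, we show that the optimal approximation ratio for SS-TPCA with free eigenvalues is $r/p$, including the constant. This range covers every fixed proportion $r/p$.
2. Under the same conditions and with $r/p\to0$, we locate the optimal ratio for the projection form between $(1-o(1))r/p$ and $(2+o(1))r/p$. The algorithm is unconditional, and it also estimates the loading of a sufficiently strong planted factor without any initialization.
3. We construct the isometric embedding behind the lower bounds. It requires no complexity assumption.

Section 2 defines the fitting problems and the algorithms. Section 3 states the results and outlines the proofs, and Section 4 discusses what remains open. Full proofs are in the Supplementary Materials.

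## 2 Fitting a Semi-Symmetric Tensor Factor

For a unit vector $u$, the factor $W\circ u$ explains the sum of squares
$$\|\mathcal X\|_F^2-\|\mathcal X-W\circ u\|_F^2=2\langle\mathcal X(u),W\rangle-\|W\|_F^2 .$$
We consider three classes of principal networks.

- **Projection:** $W=d\,VV^\top$. This is the main formulation of Weylandt and Michailidis (2022).
- **Signed:** $W=d\,V\Delta V^\top$, where $\Delta$ is diagonal with entries $\pm1$.
- **Weighted:** $W$ is any symmetric matrix of rank at most $r$. This is their variant with varying eigenvalues, and also their rank-constrained form of matrix PCA.

After optimizing the scale of $W$, the largest explained sum of squares is
$$\mathrm{OPT}=\max_{\|u\|=1}\ \max_{\|W\|_F=1}\langle\mathcal X(u),W\rangle^2,\tag{1}$$
with $W$ in the chosen class. Write $s_1\ge s_2\ge\cdots$ for the singular values of $\mathcal X(u)$. Then
$$\mathrm{OPT}_{\rm proj}=\frac{\|\mathcal X\|_{r\text{-op}}^2}{r},\qquad
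\mathrm{OPT}_{\rm sgn}=\max_u\frac1r\Big(\sum_{i\le r}s_i\Big)^2,\qquad
\mathrm{OPT}_{\rm wt}=\max_u\sum_{i\le r}s_i^2 ,$$
and $\mathrm{OPT}_{\rm proj}\le \mathrm{OPT}_{\rm sgn}\le \mathrm{OPT}_{\rm wt}$.

An algorithm has *ratio* $\alpha$ for a class if, on every input with $p$ sufficiently large, it returns a factor in that class explaining at least $\alpha\cdot\mathrm{OPT}$.

### 2.1 Vectorization and Truncation

> **Algorithm 1.**
> 1. Find a unit vector $u$ maximizing $\|\mathcal X(u)\|_F$, by PCA on the vectorized slices.
> 2. Return $u$ and the best rank-$r$ approximation of $\mathcal X(u)$.

Algorithm 1 has ratio $r/p$ for the weighted class. The largest $r$ of $p$ squared singular values carry at least the fraction $r/p$ of their sum, and $\max_u\|\mathcal X(u)\|_F^2\ge\mathrm{OPT}_{\rm wt}$.

### 2.2 A Semidefinite Relaxation

For the other two classes, define
$$\omega(\mathcal X)^2=\max\Big\{\mathbb E\|\mathcal X^*(Z)\|^2:\ \mathbb EZ^2\preceq I,\ \ \mathbb E\|Z\|_F^2\le r\Big\},\tag{2}$$
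where $Z$ ranges over random elements of $\mathbb S^p$. The objective and constraints are linear in the second-moment operator $\mathbb E[Z\otimes Z]$, so (2) is a semidefinite program of polynomial size.

We use a standard fact throughout: $n$ uniform signs that are $t$-wise independent can be generated from an explicit uniform sample space of size at most $(2n)^t$ (see Alon et al., 1986). One takes a single bit of each value of a random polynomial of degree less than $t$ over a binary field.

> **Algorithm 2.**
> 1. Solve (2), and write the optimal second-moment operator as $\sum_jA_j\otimes A_j$.
> 2. For each point of a 4-wise independent sample space of signs $\epsilon_j$, form $Z=\sum_j\epsilon_jA_j$. Obtain $\widetilde Z$ by clipping the eigenvalues of $Z$ to $[-t,t]$, where $t=(p/r)^{1/4}$.
> 3. Normalize each nonzero $\mathcal X^*(\widetilde Z)$ to a unit vector. Keep the vector $u_0$ for which $a=|\mathcal X(u_0)|_r$ is largest.
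> 4. Let $V_0$ attain $|\mathcal X(u_0)|_r$. Return the best multiple of $V_0V_0^\top\circ u_0$, which explains $a^2/r$.

## 3 Approximability of SS-TPCA

Our lower bounds use the following assumption.

**Hypothesis H.** Satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $2^{O(n^{3/4})}$.

Hypothesis H follows from the Almost-Exponential Time Hypothesis of Manurangsi (2026, Hypothesis 3 and Lemma 4). That paper reports a recent refutation of the original Exponential Time Hypothesis by an algorithm with running time $2^{n^{1-o(1)}}$. Such a running time is consistent with Hypothesis H.

**Theorem 1.** *Assume Hypothesis H. Let $r=r(p)\le p$ be computable in time polynomial in $p$ and satisfy $\log(p/r)=o(\sqrt{\log p})$. Fix $\varepsilon\in(0,1)$.*

*(a) No polynomial-time algorithm has ratio $(1+\varepsilon)r/p$ for the weighted class.*

*(b) If also $r/p\to0$, no polynomial-time algorithm has ratio $(1+\varepsilon)r/p$ for the signed class, or ratio $(2+\varepsilon)r/p$ for the projection class.*

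*(c) If also $r/p\to0$, no polynomial-time computable quantity $U$ satisfies*
$$\|\mathcal X\|_{r\text{-op}}\le U(\mathcal X)\le(1-\varepsilon)\sqrt{\frac{p}{2r}}\;\|\mathcal X\|_{r\text{-op}}$$
*on all inputs with $p$ sufficiently large.*

*These statements hold even if $T\le p$ and every slice is a bipartite network with real edge weights.*

The next result gives the corresponding algorithmic guarantee.

**Theorem 2.** *Let $r\le p/2$, $\mathcal X\ne0$, and $\alpha=\big(1+9(r/p)^{1/4}\big)\sqrt{p/r}$. The value $a$ found by Algorithm 2 satisfies*
$$a\le\|\mathcal X\|_{r\text{-op}}\le\sqrt{r\,\mathrm{OPT}_{\rm sgn}}\le\omega(\mathcal X)\le\alpha\,a .$$
*In particular, Algorithm 2 has ratio $\alpha^{-2}$ for both the projection and signed classes.*

Under the assumptions of Theorem 1, the results are as follows.

| Problem | Achieved | Ruled out |
|---|---|---|
| Ratio, weighted class | $r/p$ | $(1+\varepsilon)r/p$ |
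| Ratio, signed class, $r/p\to0$ | $(1-o(1))r/p$ | $(1+\varepsilon)r/p$ |
| Ratio, projection class, $r/p\to0$ | $(1-o(1))r/p$ | $(2+\varepsilon)r/p$ |
| Factor for the rank-$r$ operator norm, $r/p\to0$ | $(1+o(1))\sqrt{p/r}$ | $(1-\varepsilon)\sqrt{p/(2r)}$ |

For comparison, the tractable bound of Weylandt and Michailidis (2022) is $r\sqrt T\max_t\|X_t\|_{\rm op}$. It exceeds the norm by a factor $\sqrt{rT}$ when $X_t=e_te_t^\top$ and $r\le T\le p$.

Some restriction on the rank is needed in Theorem 1, since a ratio of order $\log p/p$ is attainable at $r=1$. Negative edge weights are inessential when the analysis is applied to centered data. Appending the slices $-X_t$ doubles every optimum. Adding a large constant to all off-diagonal entries then gives nonnegative networks, and centering removes that constant.

### 3.1 Connection with Consistency

Algorithm 2 removes the need for a good starting point, even when the noise is adversarial.

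**Corollary 3.** *Let $\mathcal X=d\,V_*V_*^\top\circ u_*+\mathcal E$, where $d>0$, $\|u_*\|=1$, $r\le p/2$ and $\mathcal E$ is any semi-symmetric tensor. Suppose that*
$$d\ge60\sqrt{p/r^3}\;\|\mathcal E\|_{r\text{-op}}.$$
*If $V_0$ is returned by Algorithm 2 and $\hat u\propto\mathcal X^*(V_0V_0^\top)$, then*
$$\sin\angle(\hat u,u_*)\le\frac{2\|\mathcal E\|_{r\text{-op}}}{dr}.$$

The analysis of Weylandt and Michailidis (2022) requires $d\gtrsim\|\mathcal E\|_{r\text{-op}}$ and a start within a fixed angle of $u_*$. Once $r\gtrsim p^{1/3}$, the signal condition in Corollary 3 is no stronger, up to a constant.

### 3.2 Proof Outline

To prove Theorem 1(a), we must make two situations hard to distinguish. In the first, some combination of slices puts nearly all of its energy in $r$ eigenvalues. In the second, no combination puts appreciably more than the fraction $r/p$ of that energy in any $r$ eigenvalues.

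An ordinary random sketch loses a constant factor here, because its singular values are spread over an interval. The following construction removes that loss.

**Theorem 4.** *For each rational $\eta\in(0,1/4]$ there is a constant $C_\eta$ with the following property. For every $N\ge1$ and rational $\delta\in(0,1]$, there is a linear map $\Phi:\mathbb R^{N\times N}\to\mathbb S^{p_0}$, with*
$$p_0\le N^8\exp\big(C_\eta\log^2(2/\delta)\big),$$
*such that:*

*(a) For every $x$, $\tau(\Phi(x)^2)=\|x\|_F^2$, and $\Phi(x)$ is bipartite with respect to a fixed partition.*

*(b) If $x$ has rank one and $\|x\|_F=1$, then*
$$\operatorname{rank}\Phi(x)\le\delta p_0,\qquad \tau(|\Phi(x)|)^2\ge\frac{\delta}{(1+2\delta)^5}.$$

*(c) If $\|x\|_F\le1$ and $\|x\|_{\rm op}^2\le\delta^5/C_\eta$, then*
$$\tau\big[(\Phi(x)^2-(1+4\eta)I)_+\big]\le2\eta\delta .$$

*A known positive multiple of $\Phi$ has integer coefficients, computable in time polynomial in $N$, $p_0$ and the bit length of $\delta$.*

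The construction takes many sketches of $x$, places them on separate tensor factors, and adds them with anticommuting coefficients. All cross terms in the square cancel, so each squared eigenvalue is an average over the sketches. For spread-out $x$, this average concentrates. For rank-one $x$, it is usually zero.

Section A proves Theorem 4. Section B encodes a formula as a linear family of matrices that either nearly contains a unit rank-one matrix or has uniformly small operator norm. Section C combines the two to prove Theorem 1, and Section D proves Theorem 2 and Corollary 3.

## 4 Discussion

Under Hypothesis H and in the range of Theorem 1, vectorization followed by truncation has the best possible worst-case guarantee for weighted SS-TPCA. No polynomial-time scheme of initialization, restarts or convex relaxation improves its ratio by any fixed factor. Stronger guarantees must therefore use assumptions about the data.

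Three questions remain. For the projection class, we have not determined the leading constant, which lies between $1$ and $2$. We do not know whether $r/p$ remains optimal when $p/r$ is a fixed power of $p$; our range is limited by the term $\log^2(2/\delta)$ in Theorem 4. Finally, our hard instances are not shown to consist of one planted factor plus small noise, so we do not claim that the signal condition in Corollary 3 is necessary.

# Supplementary Materials

## A Proof of Theorem 4

### A.1 Moment Bounds

The first lemma is the usual calculation for sign sketches (compare Alon et al., 1999).

**Lemma A.1.** *Let $R$ be an $L\times N$ matrix of 4-wise independent signs. Let $z$ be a fixed matrix with $N$ rows, and put $\bar z=Rz/\sqrt L$. Then*
$$\mathbb E\|\bar z\|_F^2=\|z\|_F^2,\qquad \mathbb E\|\bar z\|_F^4\le\Big(1+\frac2L\Big)\|z\|_F^4,\qquad \mathbb E\|\bar z\|_4^4\le2\|z\|_4^4+\frac{\|z\|_F^4}{L}.$$

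*Proof.* Let $G=zz^\top$, and let $R_a$ be the rows of $R$. The variables $R_a^\top GR_a$ are uncorrelated, with mean $\operatorname{tr}G$ and variance at most $2\operatorname{tr}G^2$. For $a\ne b$, we have $\mathbb E(R_a^\top GR_b)^2=\operatorname{tr}G^2$. Substitute these into
$$L\|\bar z\|_F^2=\sum_aR_a^\top GR_a,\qquad L^2\|\bar z\|_4^4=\sum_{a,b}(R_a^\top GR_b)^2,$$
and use $\operatorname{tr}G^2\le(\operatorname{tr}G)^2$ for the second claim. ∎

**Lemma A.2.** *There is an absolute integer $K\ge1$ with the following property. Let $S,S'$ be $D\times L$ matrices whose entries are all independent signs. If $z\in\mathbb R^{L\times L}$ satisfies $\|z\|_F\le2$ and $\|z\|_{\rm op}^2\le1/D$, then*
$$\mathbb E\big\|SzS'^\top/\sqrt D\big\|_{\rm op}^{2j}\le K^j\qquad(1\le j\le D).$$

*Proof.* For a standard Gaussian $D\times L$ matrix $G$ and a fixed matrix $b$,
$$\mathbb E\|Gb\|_{\rm op}\le\|b\|_F+\sqrt D\,\|b\|_{\rm op},$$
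and $\|Gb\|_{\rm op}$ exceeds its mean by $s\|b\|_{\rm op}$ with probability at most $e^{-s^2/2}$ (Halko et al., 2011, Propositions 10.1 and 10.3). The conditional mean of $G$ given its signs $S$ is $\sqrt{2/\pi}\,S$. Jensen's inequality therefore gives an absolute constant $C$ such that
$$\big(\mathbb E\|Sb\|_{\rm op}^{2j}\big)^{1/2j}\le C\big(\|b\|_F+\sqrt D\,\|b\|_{\rm op}\big)\qquad(j\le D).$$

Apply this conditionally on $S'$ with $b=zS'^\top$. This matrix has $D$ columns, so the right side is at most $2C\sqrt D\,\|b\|_{\rm op}$. A second application gives $(\mathbb E\|S'z^\top\|_{\rm op}^{2j})^{1/2j}\le3C$. Any integer $K\ge36C^4$ works. ∎

**Lemma A.3.** *Let $w_1,\dots,w_k\ge0$ be i.i.d. Suppose $\mathbb Ew_1\le\mu$ and $\mathbb Ew_1^j\le K^j$ for $j\le m$, where $\mu,K\ge1$. Then*
$$\mathbb E\Big(\frac1k\sum_iw_i\Big)^m\le\Big(\mu+\frac{K^2m}{k}\Big)^m.$$

*Proof.* Put $\Sigma=\sum_iw_i$ and $M_j=(\mathbb E\Sigma^j)^{1/j}$. For $0\le i<m$, we have $\mathbb Ew_1^{i+1}\le\mu K^{2i}$. By symmetry and independence, for $1\le j<m$,
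$$M_{j+1}^{j+1}=k\sum_{i=0}^j\binom ji\,\mathbb Ew_1^{i+1}\;\mathbb E(\Sigma-w_1)^{j-i}\le k\mu\,(K^2+M_j)^j.$$
Since $M_1\le k\mu$, induction gives $M_j\le k\mu+(j-1)K^2$. ∎

### A.2 Construction

Set
$$m=\Big\lceil\frac2\eta\log\frac2{\eta\delta}\Big\rceil,\qquad k=\Big\lceil\frac{K^2m}\eta\Big\rceil,\qquad D=\Big\lceil\frac k\delta\Big\rceil,\qquad L=\Big\lceil\Big(\frac{13D}{\eta\delta}\Big)^2\Big\rceil .$$
Then $m\ge2$ and $L\ge D\ge\max\{m,1/\eta,1/\delta\}$. For a suitable $C_\eta$, we also have $L\le C_\eta\delta^{-5}$.

**First stage.** Take independent $L\times N$ matrices $R,R'$, each with 4-wise independent signs. Put
$$z=RxR'^\top/L .$$

**Second stage.** Independently, take $D\times L$ sign matrices $S_1,S_1',\dots,S_k,S_k'$ whose entries are jointly $4m$-wise independent. Put
$$y_j=\frac{S_jzS_j'^\top}{\sqrt D},\qquad Y_j=\begin{pmatrix}0&y_j\\y_j^\top&0\end{pmatrix}.$$
Let $\widehat Y_j$ act on $(\mathbb R^{2D})^{\otimes k}$ as $Y_j$ on factor $j$ and as the identity on the other factors.

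**Anticommuting sum.** With $\sigma_x=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\sigma_z=\operatorname{diag}(1,-1)$, define
$$\Gamma_j=\sigma_z^{\otimes(j-1)}\otimes\sigma_x\otimes I_2^{\otimes(k-j)},\qquad B=\frac1{\sqrt k}\sum_{j=1}^k\Gamma_j\otimes\widehat Y_j .$$

Let $\Phi(x)$ be the direct sum of the matrices $B$ over all points of the sample spaces. It is linear in $x$, and $L\sqrt{kD}\,\Phi$ has explicit integer coefficients. After enlarging $C_\eta$, its dimension satisfies
$$p_0\le(2LN)^8\,(4kDL)^{4m}\,(4D)^k\le N^8\exp\big(C_\eta\log^2(2/\delta)\big).$$
All blocks have the same size, so $\tau(f(\Phi(x)))=\mathbb E\,\tau(f(B))$ for every function $f$.

### A.3 Verification

The $\Gamma_j$ anticommute and square to the identity, while the $\widehat Y_j$ commute. Hence
$$B^2=I\otimes\frac1k\sum_j\widehat Y_j^2 .$$

For $i\le m$, the quantity $\tau(B^{2i})$ is a polynomial of degree at most $4m$ in the second-stage signs. Its expectation is unchanged if we make those signs fully independent. Consequently,
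$$\mathbb E[\tau(B^{2i})\mid z]=\mathbb E\Big(\frac1k\sum_{j=1}^kw_j\Big)^i\qquad(i\le m).\tag{3}$$
Here, for the given $z$, the $w_j$ are i.i.d. Each is the square of a uniformly chosen eigenvalue of $Y_j$, formed with fully independent signs. In particular,
$$\mathbb Ew_j=\mathbb E\|y_j\|_F^2/D=\|z\|_F^2 .$$

**Part (a).** Equation (3) and Lemma A.1 give $\tau(\Phi(x)^2)=\mathbb E\|z\|_F^2=\|x\|_F^2$. Each $B$ anticommutes with the diagonal sign matrix $\sigma_z^{\otimes k}\otimes I$. It is therefore bipartite with respect to those signs.

**Part (b).** Each $y_j$ has rank at most one, so the rank of each $\Gamma_j\otimes\widehat Y_j$ is at most a fraction $1/D$ of its dimension. The rank fraction of $B$ is thus at most $k/D\le\delta$.

Since $y_j$ has rank at most one, two applications of Lemma A.1 give
$$\mathbb Ew_j^2=\frac{\mathbb E\|y_j\|_F^4}D\le D\Big(1+\frac2D\Big)^2\|z\|_F^4.$$
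Likewise, $\mathbb E\|z\|_F^4\le(1+2/L)^2$. By (3),
$$\tau(\Phi(x)^4)\le\Big(1+\frac2L\Big)^2\Big(1+\frac2D\Big)^2\Big(\frac Dk+1\Big)\le\frac{(1+2\delta)^5}{\delta},$$
where we used $L\ge D\ge1/\delta$ and $D/k\le1/\delta+1$. Hölder's inequality gives
$$1=\tau(\Phi(x)^2)^3\le\tau(|\Phi(x)|)^2\,\tau(\Phi(x)^4),$$
which proves (b).

**Part (c).** The assumptions imply $\|x\|_4^4\le1/L$. Two applications of Lemma A.1 give
$$\mathbb E\|z\|_4^4\le\frac9L,\qquad \operatorname{Var}\|z\|_F^2\le\frac8L,\qquad \mathbb E\|z\|_F^4\le9.$$

Call $z$ *good* if $\|z\|_F^2\le1+\eta$ and $\|z\|_{\rm op}^2\le1/D$, and *bad* otherwise. The inequalities of Chebyshev and Markov give
$$\Pr(z\text{ is bad})\le\frac8{L\eta^2}+\frac{9D^2}L\le\frac{17D^2}L .$$
By Cauchy–Schwarz, the blocks with bad $z$ contribute at most
$$\mathbb E\big[\|z\|_F^2\,\mathbf 1_{\rm bad}\big]\le\frac{3\sqrt{17}\,D}{\sqrt L}\le\eta\delta$$
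to the normalized trace in (c).

For good $z$, Lemma A.2 gives $\mathbb Ew_1^j\le K^j$ for $j\le m$. Lemma A.3 and (3) then give
$$\mathbb E[\tau(B^{2m})\mid z]\le(1+2\eta)^m.$$
Put $t_0=(1+\eta)(1+2\eta)$, so that $t_0\le1+4\eta\le2$. For $s\ge0$, we have $(s-t_0)_+\le t_0(s/t_0)^m$. Therefore
$$\mathbb E\big[\tau((B^2-t_0I)_+)\mid z\big]\le2(1+\eta)^{-m}\le2e^{-\eta m/2}\le\eta\delta .$$
Adding the good and bad contributions proves (c). ∎

## B A Rank-One Gap Problem

Gap problems of the following kind go back to Harrow and Montanaro (2013). We give a direct proof to obtain real rational instances with the parameters we need. It combines unambiguous state discrimination (Chefles, 1998) with the biclique-counting argument of Manurangsi (2026). We identify $\mathbb R^N\otimes\mathbb R^N$ with $\mathbb R^{N\times N}$.

**Lemma B.1.** *Let $\phi$ be a 3-CNF formula with $n$ nonempty clauses. Let $1/\theta$ be a positive integer, put $\kappa=\theta^2$, and suppose $\kappa n\ge1$. In time $(2n)^{O(\kappa n)}$ one can construct $N\le(8n)^{16\kappa n}$ and a rational symmetric operator $0\preceq M\preceq I$ on $\mathbb R^{N\times N}$ such that:*

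*(a) If $\phi$ is satisfiable, some unit vector $v$ satisfies $\|M(vv^\top)-vv^\top\|_F\le3e^{-\kappa n}$.*

*(b) If no assignment satisfies more than $(1-\gamma)n$ clauses, where $\gamma\in(0,1)$, then every $u$ with $\|u\|_F=1$ satisfies*
$$\|M(u)\|_{\rm op}^2\le\exp(-\gamma^2\kappa^2n/49).$$

*Proof.* **Construction.** Index the coordinates of $\mathbb R^8$ by $0,\dots,7$. Let $h_1,\dots,h_8$ be the rows of a Hadamard matrix whose column $0$ is all ones. For $s\in[8]$, define
$$\psi_s=\frac{\operatorname{diag}(1,\theta,\dots,\theta)\,h_s}{\sqrt{1+7\kappa}},\qquad f_s=\operatorname{diag}(\theta,1,\dots,1)\,h_s,\qquad E_s=\frac{f_sf_s^\top}8 .$$
Also put $E_\perp=(1-\kappa)e_0e_0^\top$. The nine matrices $E_s,E_\perp$ are positive semidefinite and sum to $I$. Each $\psi_s$ is a unit vector, and
$$\psi_s^\top E_{s'}\psi_s=\frac{8\kappa}{1+7\kappa}\,\mathbf 1_{s=s'}\qquad(s,s'\in[8]).\tag{4}$$

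For each clause, fix a map from the labels $[8]$ onto the satisfying assignments of its variables. For a word $\xi\in([8]\cup\{\perp\})^n$, put $E_\xi=\bigotimes_iE_{\xi_i}$, and call $\{i:\xi_i\ne\perp\}$ its support. Since $\sum_\xi E_\xi=I$, every unit vector $a\in(\mathbb R^8)^{\otimes n}$ defines a probability distribution $\xi\mapsto a^\top E_\xi a$ on words.

Call a pair of words $(\xi,\zeta)$ *accepted* if both of the following hold:

- Each support has size at most $16\kappa n$.
- Every clause assignment named by $\xi$ agrees with every clause assignment named by $\zeta$ on their shared variables.

Define
$$\widetilde M=\sum_{(\xi,\zeta)\text{ accepted}}E_\xi\otimes E_\zeta,\qquad\text{so that}\quad 0\preceq\widetilde M\preceq I.$$
Let $\mathcal H\subset(\mathbb R^8)^{\otimes n}$ be spanned by the basis strings having at most $16\kappa n$ nonzero symbols. Its dimension $N$ is at most $(8n)^{16\kappa n}$. Let $M$ be the compression of $\widetilde M$ to $\mathcal H\otimes\mathcal H$. Each entry of $M$ is a sum of at most $(9n)^{32\kappa n}$ explicit products of $2n$ rationals with denominator $8/\kappa$. This gives the running time.

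**Part (a).** Choose labels $s_i$ that agree with a satisfying assignment, and put $\psi=\bigotimes_i\psi_{s_i}$. By (4), a word drawn from $\psi$ has independent letters in $\{s_i,\perp\}$, and its expected support size is at most $8\kappa n$.

Put $b_0=e^{-2\kappa n}$. By the Chernoff bound, the support exceeds $16\kappa n$ with probability at most $b_0$. Two such words never disagree, so
$$\|(I-\widetilde M)^{1/2}(\psi\otimes\psi)\|^2\le2b_0.$$

The squared norm of the component of $\psi$ outside $\mathcal H$ is the probability that a binomial variable of mean at most $7\kappa n$ exceeds $16\kappa n$. This is also at most $b_0$. If $v$ is the normalized projection of $\psi$ onto $\mathcal H$, then $\|v\otimes v-\psi\otimes\psi\|^2\le2b_0$. The triangle inequality now gives
$$\|(I-M)(v\otimes v)\|^2\le\langle v\otimes v,(I-\widetilde M)(v\otimes v)\rangle\le8b_0,$$
which proves (a).

**Part (b).** Fix unit vectors $a,b\in\mathcal H$ and put $\pi=\langle a\otimes b,M(a\otimes b)\rangle$. This is the probability that independent words drawn from $a$ and $b$ are accepted.

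Let $q=\lceil6/(\gamma\kappa)\rceil\le7/(\gamma\kappa)$. Independently draw $q$ left words from $a$ and $q$ right words from $b$. Applying Jensen's inequality once on each side shows that all $q^2$ left–right pairs are accepted with probability at least $\pi^{q^2}$.

Suppose that this event occurs. Let $J$ be the set of clauses lying in the support of some left word and some right word. For each $i\in J$, the left and right assignments to clause $i$ coincide. For $i,j\in J$, the left assignment to $i$ agrees with the right assignment to $j$. Thus one global assignment satisfies every clause in $J$, and $|J|\le(1-\gamma)n$. It follows that all the words on one side miss a common set of at least $\gamma n/2$ clauses.

A single word misses a fixed set $F$ with probability at most $\|E_\perp\|_{\rm op}^{|F|}\le e^{-\kappa|F|}$, whichever unit vector it is drawn from. A union bound over the side and the set gives
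$$\pi^{q^2}\le2^{n+1}e^{-q\kappa\gamma n/2}\le2^{n+1}e^{-3n}\le e^{-n}.$$
Hence $\pi\le\exp(-\gamma^2\kappa^2n/49)$. Finally, $M^2\preceq M$ gives
$$(a^\top M(u)\,b)^2\le\|M(a\otimes b)\|^2\le\pi$$
for every unit $u$. Maximizing over $a$ and $b$ proves (b). ∎

## C Proof of Theorem 1

We use the nearly linear PCP theorem (Dinur, 2007; see Manurangsi, 2026, Theorem 6). It provides a constant $\gamma>0$ and a polynomial-time map from 3-CNF formulas with $n_0$ clauses to 3-CNF formulas $\phi$ with $n\le n_0(\log n_0)^{O(1)}$ clauses. Satisfiable formulas remain satisfiable. Unsatisfiable formulas become formulas in which no assignment satisfies more than $(1-\gamma)n$ clauses. By repeating all clauses, we may assume $n\ge n_0$.

**The instance.** Fix a positive rational $\eta\le\varepsilon/20$. Apply Lemma B.1 with $\theta=1/\lceil n^{0.15}\rceil$, so that
$$\kappa\asymp n^{-0.3},\qquad\log N=O(n^{0.7}\log n).$$
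Set $p=2^{\lceil n^{0.72}\rceil}$ and $r=r(p)$. Take $\delta=r/p$ for the weighted and signed classes. Take $\delta=2r/p$ for the projection class and for part (c).

Apply Theorem 4. Since $\log(2/\delta)=o(\sqrt{\log p})$, we have $\log p_0=o(\log p)$. Hence
$$p':=p_0\lfloor p/p_0\rfloor=(1-o(1))p.$$
Let $\Psi(x)\in\mathbb S^p$ consist of $\lfloor p/p_0\rfloor$ diagonal copies of $\Phi(x)$, padded with zeros. Then $\|\Psi(x)\|_F^2=p'\|x\|_F^2$. Define $\mathcal X$ by
$$\mathcal X(u)=\Psi(M(u)),\qquad u\in\mathbb R^{N\times N}.$$

This tensor has $T=N^2\le p$ bipartite slices. A known multiple of it is rational and can be built in time $p^{O(1)}$. Rescaling does not affect approximation ratios or factors.

**Unsatisfiable case.** For every unit $u$, we have $\|M(u)\|_F\le1$. Since $\log(1/\delta)=o(n^{0.36})$, Lemma B.1(b) gives, for large $n$,
$$\|M(u)\|_{\rm op}^2\le e^{-\Omega(n^{0.4})}\le\delta^5/C_\eta .$$
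Theorem 4(c) then yields
$$\sum_{i\le r}s_i(\mathcal X(u))^2\le(1+4\eta)r+\operatorname{tr}\big(\mathcal X(u)^2-(1+4\eta)I\big)_+\le(1+4\eta)r+2\eta\delta p.$$
As $\delta p\le2r$, we conclude that
$$\mathrm{OPT}_{\rm proj}\le\mathrm{OPT}_{\rm sgn}\le\mathrm{OPT}_{\rm wt}\le(1+8\eta)r\le(1+0.4\varepsilon)r.\tag{5}$$

**Satisfiable case.** Take $u=vv^\top$ from Lemma B.1(a), and put $A=\Psi(vv^\top)$. Then $\|\mathcal X(u)-A\|_F=o(\sqrt p)$. For each class, the maximum of $|\langle\,\cdot\,,W\rangle|$ over unit-norm $W$ is 1-Lipschitz in Frobenius norm. By (1), it suffices to evaluate each objective at $A$.

Theorem 4 gives
$$\operatorname{rank}A\le\delta p,\qquad\|A\|_F^2=p',\qquad\|A\|_1^2\ge\frac{p'^2\delta}{(1+2\delta)^5}.$$

If $\delta=r/p$, then $A$ has rank at most $r$. Its weighted value is $p'$ and its signed value is $\|A\|_1^2/r$.

If $\delta=2r/p$, then $A$ has rank at most $2r\le p$. Being bipartite, it has a symmetric spectrum. Its largest $r$ eigenvalues therefore sum to $\|A\|_1/2$, and its projection value is at least $\|A\|_1^2/(4r)$.

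On the respective instances, we obtain
$$\mathrm{OPT}_{\rm wt}\ge(1-o(1))p,\qquad \mathrm{OPT}_{\rm sgn}\ge(1-o(1))p,\qquad \mathrm{OPT}_{\rm proj}\ge(1-o(1))\frac p2 .\tag{6}$$
The last two bounds use $r/p\to0$.

**Conclusion.** By (6), any algorithm described in parts (a) or (b) explains at least $(1+\varepsilon/2-o(1))r$ in the satisfiable case. By (5), no factor explains that much in the unsatisfiable case.

A quantity $U$ as in part (c) is at least $(1-o(1))\sqrt{pr/2}$ in the satisfiable case. In the unsatisfiable case it is at most $(1-\varepsilon)\sqrt{1+0.4\varepsilon}\,\sqrt{pr/2}$, which is smaller for large $n$.

Each of these would decide the original formula in time
$$p^{O(1)}=2^{O(n^{0.72})}\le2^{O(n_0^{3/4})},$$
contradicting Hypothesis H. ∎

## D Proofs of Theorem 2 and Corollary 3

**Lemma D.1.** *If $r\le p/2$ and $A,W\in\mathbb S^p$, then*
$$\langle A,W\rangle\le|A|_r\Big(\frac{\|W\|_1}r+4\|W\|_{\rm op}\Big).$$

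*Proof.* Put $b=|A|_r/r$, and let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $A$. Any $r$ of them have mean in $[-b,b]$. Hence $b\ge\lambda_r\ge\lambda_{p-r+1}\ge-b$, and
$$\sum_i(\lambda_i-b)_+\le\sum_{i\le r}(\lambda_i+b)\le2rb.$$
The same holds for $-A$. Clipping the eigenvalues to $[-b,b]$ therefore gives $A=A'+A''$, with $\|A'\|_{\rm op}\le b$ and $\|A''\|_1\le4rb$. Trace duality completes the proof. ∎

*Proof of Theorem 2.* The first two inequalities follow from the definitions. Every deterministic $Z=V\Delta V^\top$ is feasible in (2), which gives the third.

For the last inequality, let $Z=\sum_j\epsilon_jA_j$ be as in Algorithm 2, and put $Q=\mathbb EZ^2=\sum_jA_j^2\preceq I$. Four-wise independence gives
$$\mathbb EZ^4=Q^2+\sum_{i\ne j}\big(A_iA_j^2A_i+A_iA_jA_iA_j\big).$$
For $H=A_iA_j$, expanding $(H-H^\top)(H-H^\top)^\top\succeq0$ shows that
$$H^2+(H^\top)^2\preceq HH^\top+H^\top H.$$
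It follows that
$$\mathbb EZ^4\preceq Q^2+2\sum_iA_iQA_i\preceq3Q.$$

The scalar inequality $(|s|-t)_+\le s^2/(4t)$ now gives
$$\mathbb E(Z-\widetilde Z)^2\preceq\frac{3Q}{16t^2}\preceq\frac{Q}{4t^2}.$$
Thus $2t(Z-\widetilde Z)$ is feasible in (2). By the triangle inequality in $L^2$,
$$\big(\mathbb E\|\mathcal X^*(\widetilde Z)\|^2\big)^{1/2}\ge\Big(1-\frac1{2t}\Big)\omega(\mathcal X).$$

For the candidate $u$ obtained from $\widetilde Z$, we have $\|\mathcal X^*(\widetilde Z)\|=\langle\mathcal X(u),\widetilde Z\rangle$. Also $\|\widetilde Z\|_1\le\sqrt p\,\|Z\|_F$ and $\|\widetilde Z\|_{\rm op}\le t$. Lemma D.1 therefore gives, at every sample point,
$$\|\mathcal X^*(\widetilde Z)\|\le a\Big(\frac{\sqrt p\,\|Z\|_F}r+4t\Big).$$
Take $L^2$ norms, and use $\mathbb E\|Z\|_F^2\le r$ and $t^2=\sqrt{p/r}\ge1$. This yields
$$\omega(\mathcal X)\le a\sqrt{\frac pr}\;\frac{1+4/t}{1-1/(2t)}\le a\sqrt{\frac pr}\,\Big(1+\frac9t\Big)=\alpha a .$$

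The returned factor belongs to both classes and explains $a^2/r\ge\alpha^{-2}\mathrm{OPT}_{\rm sgn}$. ∎

*Proof of Corollary 3.* Put $e=\|\mathcal E\|_{r\text{-op}}$, $P_0=V_0V_0^\top$ and $P_*=V_*V_*^\top$. Since $1\le\alpha\le10\sqrt{p/r}$, the signal condition gives $dr\ge6\alpha e$. Theorem 2 then gives
$$a\ge\frac{dr-e}{\alpha}\ge5e,\qquad a>0.$$

Let $g=dr|\langle u_0,u_*\rangle|$ and $c=\langle P_0,P_*\rangle/r\in[0,1]$. Because $P_0$ maximizes $|\langle\mathcal X(u_0),P\rangle|$ over rank-$r$ projections,
$$g-e\le a\le gc+e.$$
Therefore $g>0$, $g\ge4e$, and $c\ge1-2e/g\ge1/2$. Finally,
$$\mathcal X^*(P_0)=drc\,u_*+\mathcal E^*(P_0),\qquad\|\mathcal E^*(P_0)\|\le e.$$
Hence $\sin\angle(\hat u,u_*)\le e/(drc)\le2e/(dr)$. ∎
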